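\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\renewcommand{\paragraph}[1]{\medskip\noindent\textbf{#1}}
\newtheorem{thm}{Theorem}
\newtheorem{rem}[thm]{Remark}
\newtheorem{lem}[thm]{Lemma}
\numberwithin{equation}{section}
\DeclareMathOperator{\payoff}{payoff}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\profit}{profit}
\DeclareMathOperator{\ROA}{ROA}
\DeclareMathOperator{\inc}{inc}

\begin{document}
\title{Reactive Security by a Single Induction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
A defender who hears of a vulnerability only after it is exploited can still
hold an attacker's return-on-attack to within a factor $1+\alpha$ of what the
best fixed defense allows. We give a short proof of this theorem of Barth,
Rubinstein, Sundararajan, Mitchell, Song, and Bartlett, for their algorithm
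with their parameters. The proof is one induction and quotes no regret bound.
It lowers the constant $13$ in their convergence time to $3$. The same
induction settles their companion bound on attacker profit, which is false as
printed: it becomes true when multiplied by $3/2$, and no smaller factor
suffices.
\end{abstract}

\section{Introduction}

An enterprise that cannot repair every weakness must decide where to spend its
security budget. Barth et~al.~\cite{BRS} model this decision as a repeated
game on an attack graph whose edges stay hidden from the defender until they
are attacked. Their main result says that a multiplicative-weights defender
is competitive with every fixed, fully informed defense, as measured by the
attacker's \emph{return-on-attack} (ROA). They derive it from an additive
bound on the attacker's profit.

The difficulty lies in the hidden edges. The defender learns over a growing
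set of edges, with a learning rate that falls as time passes but can jump when
edges are discovered. The standard regret bounds cover neither a growing set
nor a rising rate. The original proof therefore introduces a second defender
who knows the graph and the horizon, imports a regret bound for that defender,
and compares the two edge by edge.

We analyze the actual defender directly, by means of one invariant:
\emph{when $n$ edges are known, their exponentiated regrets sum to at most
$n^{3/2}$.} The usual invariant for a fixed set~\cite{Chernov,CZ} has a bound
linear in $n$. With a higher power of $n$, each discovery raises the bound
enough to pay for both the new edges and the jump in the rate.

We obtain the ROA theorem \cite[Theorem~3]{BRS} in full, with a shorter
convergence time. We do not prove the profit bound \cite[Theorem~1]{BRS} with
its printed constant, because that constant is wrong; we give a counterexample
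and prove the bound with the best possible correcting factor. The explicit
constants in~\cite{BRS} also presuppose that attack surfaces are at least~$1$,
as does the exponent $3/2$ above. Our proof handles all positive surfaces by
adjusting that exponent. Throughout, we refer to the arXiv text
of~\cite{BRS}.

\paragraph{Organization.}
Section~\ref{sec:model} recalls the model, and Section~\ref{sec:cases} examines
two fixed defenses. Section~\ref{sec:reactive} states the theorems.
Section~\ref{sec:advantages} compares our argument with the original.
Sections~\ref{sec:general}--\ref{sec:conclusions} give extensions, credits,
and conclusions. Appendix~\ref{apx:proofs} proves the theorems, and
Appendix~\ref{apx:lower} gives the counterexample.

\section{Formal Model}\label{sec:model}

We work in the model of~\cite{BRS}. Logarithms are natural.

\paragraph{System.}
A system consists of a finite directed graph $(V,E)$, a start vertex $s$, a
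non-negative reward at each vertex, and an \emph{attack surface} $w(e)>0$ on
each edge. An \emph{attack} $a$ is a path from $s$ with at least one edge, and
$\payoff(a)$ is the total reward along it.

\paragraph{Attack Surface and Cost.}
Given a budget $B>0$, the set $\mathcal D_{B,E}$ of \emph{defense allocations}
consists of the functions $d\colon E\to[0,\infty)$ with $\sum_e d(e)\le B$.
Against $d$, attack $a$ has $\cost(a,d)=\sum_{e\in a}d(e)/w(e)$. Let $\inc(s)$
be the set of edges incident to $s$, and put
\begin{align*}
W&=\sum_{e\in\inc(s)}w(e), &
\overline{w^{-1}}&=\frac1{|E|}\sum_{e\in E}\frac1{w(e)},\\
m&=\max_{e\in E}\frac1{w(e)}, &
\gamma&=\frac32\max\{1,m^2\}.
\end{align*}
We call the system \emph{normalized} if $w(e)\ge1$ for all $e$; then
$\gamma=3/2$. Barth et~al.\ assume this tacitly, when they place the numbers
$1-1/w(e)$ in $[0,1]$ in the proof of their Lemma~5.

\paragraph{Objective.}
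The attacker is scored either by $\profit(a,d)=\payoff(a)-\cost(a,d)$ or by
\[
\ROA\left(\{a_t\}_{t=1}^T,\{d_t\}_{t=1}^T\right)
=\frac{\sum_{t=1}^T\payoff(a_t)}{\sum_{t=1}^T\cost(a_t,d_t)}\enspace,
\]
where a positive payoff at zero cost counts as $+\infty$. A \emph{proactive}
defender uses one allocation $d^\star$ in every round.

\section{Case Studies}\label{sec:cases}

Two allocations tell us all we need about proactive defenders. Fix attacks
$a_1,\dots,a_T$ and write
\[
g_t(e)=\frac{\mathbf 1[e\in a_t]}{w(e)}\in[0,m],\qquad
G_t(e)=\sum_{i=1}^t g_i(e),\qquad
G^\star=\max_{e\in E}G_T(e).
\]

\paragraph{Single-Edge Defense.}
Every $d^\star\in\mathcal D_{B,E}$ satisfies
\begin{equation}\label{eq:best}
\sum_{t=1}^T\cost(a_t,d^\star)=\sum_{e\in E}d^\star(e)\,G_T(e)\le BG^\star,
\end{equation}
with equality if the whole budget sits on an edge attaining $G^\star$.

\paragraph{Perimeter Defense.}
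As in~\cite{BRS}, give $Bw(e)/W$ to each $e\in\inc(s)$. Every attack then pays
$B/W$ on its first edge, so \eqref{eq:best} implies
\begin{equation}\label{eq:perimeter}
G^\star\ge T/W.
\end{equation}

\section{Reactive Security}\label{sec:reactive}

\paragraph{Repeated Game.}
In round $t$ the defender commits to $d_t$, the attacker answers with any
attack $a_t$, and the defender then sees the edges of $a_t$ and their
surfaces. Let $E_t$ be the set of edges used in the first $t$ attacks, and let
$n_t=|E_t|$, with $n_0=0$.

\paragraph{Algorithm.}
Define the learning rate
\[
\eta(n,t)=\log\left(1+\sqrt{2\log(n)/t}\right).
\]
The reactive defender plays $d_t=BP_t$. Here $P_t$ vanishes outside $E_{t-1}$,
so that $d_1=0$, and
\begin{equation}\label{eq:alg}
P_t(e)=\frac{\exp\bigl(\eta(n_{t-1},t)\,G_{t-1}(e)\bigr)}
{\sum_{e'\in E_{t-1}}\exp\bigl(\eta(n_{t-1},t)\,G_{t-1}(e')\bigr)}
\qquad\text{for }e\in E_{t-1}.
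\end{equation}
This is Algorithm~1 of~\cite{BRS} with the parameters prescribed there. In
their notation, $S_t=-G_t$ and $\beta_t=\exp(-\eta(n_t,t+1))$.

\paragraph{Theorems.}
We begin with the additive guarantee.

\begin{thm}\label{thm:profit}
In the long run, the attacker earns no more per round against the reactive
defender than against any proactive one. Precisely, for every system, every
attack sequence $\{a_t\}_{t=1}^T$, and every $d^\star\in\mathcal D_{B,E}$, the
allocations \eqref{eq:alg} satisfy
\begin{multline*}
\frac1T\sum_{t=1}^T\profit(a_t,d_t)-\frac1T\sum_{t=1}^T\profit(a_t,d^\star)\\
\le\gamma\left(B\sqrt{\frac{\log|E|}{2T}}
+\frac{B\bigl(\log|E|+\overline{w^{-1}}\bigr)}{T}\right).
\end{multline*}
\end{thm}

\begin{rem}
Theorem~1 of~\cite{BRS} asserts this inequality without the factor $\gamma$.
For normalized systems, Lemma~\ref{lem:lower} shows that $\gamma=3/2$ cannot be
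replaced by any smaller number.
\end{rem}

The main theorem is the multiplicative guarantee.

\begin{thm}\label{thm:roa}
The reactive defender is eventually $(1+\alpha)$-competitive in ROA.
Precisely, take any system with $|E|>1$, any $\alpha>0$, and any
\begin{equation}\label{eq:time}
T\ge\left(\sqrt2\,\gamma\,(1+\alpha^{-1})\,W\right)^2\log|E|.
\end{equation}
For every attack sequence $\{a_t\}_{t=1}^T$ and every
$d^\star\in\mathcal D_{B,E}$, the allocations \eqref{eq:alg} satisfy
$\sum_t\cost(a_t,d^\star)\le(1+\alpha)\sum_t\cost(a_t,d_t)$. Hence, whenever
the total payoff is positive (so that the ratio is defined),
\[
\frac{\ROA\left(\{a_t\}_{t=1}^T,\{d_t\}_{t=1}^T\right)}
{\ROA\left(\{a_t\}_{t=1}^T,d^\star\right)}\le1+\alpha\enspace.
\]
\end{thm}

\begin{rem}
For normalized systems $\sqrt2\,\gamma=3/\sqrt2$, where~\cite{BRS} has
$13/\sqrt2$. Without normalization their threshold must change. Take two
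parallel edges of surface $1/100$ and $\alpha=1/2$. Their threshold admits
$T=2$, yet attacking one edge twice gives competitive ratio $2$.
\end{rem}

\paragraph{Lower Bounds.}
The counterexample to the printed profit bound, given in
Appendix~\ref{apx:lower}, uses two parallel edges of unit surface. The attacker
alternates between them for most of the game and then settles on one. The
proofs of the theorems do not depend on it.

\section{Advantages of a Direct Argument}\label{sec:advantages}

\paragraph{Fewer Ingredients.}
The original proof uses an auxiliary algorithm, a quoted regret theorem, and
four lemmas: a reduction to that theorem, a simulation on the revealed
subgraph, a comparison of the two algorithms, and a computation of the value
of a game. Ours uses one lemma, which rests on the inequalities of Jensen and
Hoeffding, together with the observations \eqref{eq:best}
and~\eqref{eq:perimeter}.

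\paragraph{No Second Defender.}
Dropping the comparison also removes a gap. The proof of Lemma~8 of~\cite{BRS}
claims that the informed defender never spends more on a revealed edge than
the reactive defender does. Once all edges are revealed, this would force the
two allocations to coincide, since both sum to $B$. In general they do not,
because their learning rates differ.

\paragraph{No Error Terms to Sum.}
The invariant absorbs the per-round error and all changes of rate. We never
split the game into phases or add up charges for individual discoveries. The
first uses of all hidden edges together cost one additive term~$m$.

\section{Generalizations}\label{sec:general}

The induction needs only that $g_t$ takes values in $[0,m]$ and vanishes
outside $E_t$. It therefore covers two further settings from~\cite{BRS}.

\paragraph{Horn Clauses.}
Read clauses for edges and non-empty valid proofs for attacks. Each such proof
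begins with a clause that has no antecedents, so \eqref{eq:perimeter} holds
with these clauses as $\inc(s)$.

\paragraph{Multiple Attackers.}
Average costs and payoffs over the attackers in each round, and let
$w(e)g_t(e)$ be the fraction of them who use $e$. Both theorems follow by the
same proofs.

\section{Related Work}\label{sec:related}

The model, the algorithm, and the plan of passing from an additive bound to a
ratio through a linear lower bound on cost are due to Barth et~al.~\cite{BRS}.
Their paper also has a journal version~\cite{BRSjournal}, whose text we have
not compared. The form of their learning rate comes from Freund and
Schapire~\cite[Corollary~4]{FS}, whose bound has leading term
$\sqrt{2\log|E|/T}$, twice the term quoted in~\cite{BRS}.

Cesa-Bianchi and Lugosi~\cite[Theorem~2.3]{CBL} treat a fixed set of experts
with a decreasing rate. The closest argument to ours is the analysis of that
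setting by Chernov and Zhdanov~\cite{CZ}, which is related to the Weak
Aggregating Algorithm~\cite{KV} and is isolated in a note of
Chernov~\cite{Chernov}. It keeps an average of exponentiated regrets bounded
by applying Jensen's inequality and Hoeffding's lemma in each round. The first
two steps of our induction are taken from it. What we add is the superlinear
bound $n^\gamma$ and the third step, which admits new edges and a rising rate.

Mourtada and Maillard~\cite{MM} study growing sets of experts under exp-concave
losses. They use a constant rate and initialize a new expert from the learner's
own cumulative loss, so their bounds do not apply to~\eqref{eq:alg}.

The attack in Appendix~\ref{apx:lower} is the ``loop, then straight line''
adversary of Gravin, Peres, and Sivan~\cite{GPS}, evaluated at the present
learning rate. Harvey et~al.~\cite{HLPR} show that with two experts and an
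unknown horizon the optimal regret is about $0.653\sqrt T$. This already
exceeds the leading term $\sqrt{T\log(2)/2}\approx0.589\sqrt T$ of the printed
profit bound.

\section{Conclusions}\label{sec:conclusions}

The competitiveness of reactive security follows from one inequality that the
defender maintains on the edges seen so far. That inequality shortens the
guaranteed convergence time for ROA by a factor of $(13/3)^2$ and gives the
best constant in the profit bound, with no change to the algorithm.

\appendix

\section{Proofs}\label{apx:proofs}

We record three estimates on the learning rate, prove the invariant, and read
off the two theorems. We use Hoeffding's lemma \cite[Lemma~A.1]{CBL}: if a
random variable $X$ has mean zero and lies in an interval of length $m$, then
$\mathbb E\exp(\eta X)\le\exp(\eta^2m^2/8)$ for all real $\eta$.

\paragraph{Learning Rate.}
For $x>0$ we have the identity
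\[
\frac1{\log(1+x)}=\frac1x+\int_0^1\frac{(1+x)^u-1}{x}\,du .
\]
The integrand is a chord slope of the concave function $x\mapsto(1+x)^u$, so it
is at most $u$ and non-increasing in $x$. For $n\ge2$ and
$x=\sqrt{2\log(n)/t}$, these two facts give, respectively,
\begin{gather}
\frac1{\eta(n,t)}\le\sqrt{\frac t{2\log n}}+\frac12,\label{eq:size}\\
\frac1{\eta(n,t)}-\frac1{\eta(n,t-1)}
\ge\frac{\sqrt t-\sqrt{t-1}}{\sqrt{2\log n}}
\ge\frac{x}{4\log n}\ge\frac{\eta(n,t)}{4\log n}\qquad(t\ge2).\label{eq:fall}
\end{gather}
Since $\log(1+x)/x$ is decreasing, we also have
\begin{equation}\label{eq:rise}
1\le\frac{\eta(k,t)}{\eta(n,t)}\le\sqrt{\frac{\log k}{\log n}}
\qquad(k\ge n\ge2).
\end{equation}

\paragraph{The Invariant.}
Let $c_t=\sum_eP_t(e)g_t(e)=\cost(a_t,d_t)/B$ and $C_t=c_1+\dots+c_t$. Define
\[
R_t(e)=G_t(e)-C_t-m ,
\]
the regret against edge $e$, less an allowance for its first use.

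\begin{lem}\label{lem:invariant}
For every $t\ge1$,
\[
\sum_{e\in E_t}\exp\bigl(\eta(n_t,t)\,R_t(e)\bigr)\le n_t^{\gamma}.
\]
\end{lem}

\begin{proof}
We use induction on $t$. Write $n=n_{t-1}$ and $k=n_t$.

Suppose first that $n\le1$, which covers $t=1$. If an edge $e$ is reused in a
round $i\le t$, then it is the only edge known before that round, so
$c_i=g_i(e)$. Its first use adds at most $m$ to $G_t(e)$. Hence $R_t(e)\le0$
for all $e$, and the sum is at most $k\le k^\gamma$.

Now let $n\ge2$. Write $\eta_{\rm old}=\eta(n,t-1)$, $\eta=\eta(n,t)$, and
$\eta_{\rm new}=\eta(k,t)$.

\emph{Step 1: the rate falls.} As $\eta\le\eta_{\rm old}$, the map
$y\mapsto y^{\eta/\eta_{\rm old}}$ is concave. Jensen's inequality and the
induction hypothesis give
\[
\frac1n\sum_{e\in E_{t-1}}\exp\bigl(\eta R_{t-1}(e)\bigr)
\le n^{(\gamma-1)\eta/\eta_{\rm old}}.
\]

\emph{Step 2: the attack is played.} By \eqref{eq:alg}, $P_t$ is proportional
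to the terms of this sum. Under $P_t$, the increment $R_t-R_{t-1}=g_t-c_t$ has
mean zero and lies in an interval of length $m$. By Hoeffding's lemma,
replacing $R_{t-1}$ with $R_t$ multiplies the sum by at most
\[
\exp(\eta^2m^2/8)\le\exp\bigl((\gamma-1)\eta^2/4\bigr)
\le n^{(\gamma-1)(1-\eta/\eta_{\rm old})}.
\]
The first inequality uses $m^2\le2(\gamma-1)$, and the second is
\eqref{eq:fall} multiplied by $(\gamma-1)\eta\log n$. Therefore
\[
\sum_{e\in E_{t-1}}\exp\bigl(\eta R_t(e)\bigr)\le n^\gamma .
\]

\emph{Step 3: edges are revealed and the rate rises.} Put
$r=\eta_{\rm new}/\eta\ge1$. Non-negative numbers satisfy
$\sum y_e^r\le(\sum y_e)^r$, so by \eqref{eq:rise} the old edges contribute
\[
\sum_{e\in E_{t-1}}\exp\bigl(\eta_{\rm new}R_t(e)\bigr)
\le n^{\gamma r}\le\exp\left(\gamma\sqrt{\log n\,\log k}\right)
\le(nk)^{\gamma/2}.
\]
Each of the $k-n$ new edges has $G_t(e)\le m$, hence $R_t(e)\le0$, and
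contributes at most $1$. There is room for all of them:
\[
k^\gamma-(nk)^{\gamma/2}
\ge k^{3/2}\left(1-(n/k)^{3/4}\right)
\ge\tfrac34\sqrt k\,(k-n)\ge k-n .
\]
Here we used, in turn, $\gamma\ge3/2$, the tangent bound
$1-y^{3/4}\ge\frac34(1-y)$, and $k\ge2$.\qed
\end{proof}

Write $L=\log|E|$, and let $e\in E_T$ attain $G^\star$. If $n_T=1$, we saw that
$R_T(e)\le0$. Otherwise, keeping only the term for $e$ in
Lemma~\ref{lem:invariant} gives $R_T(e)\le\gamma\log(n_T)/\eta(n_T,T)$, to
which we apply \eqref{eq:size} and $n_T\le|E|$. In both cases,
\begin{equation}\label{eq:regret}
G^\star-C_T\le m+\gamma\left(\sqrt{TL/2}+L/2\right).
\end{equation}

\paragraph{Profit.}
Payoffs do not depend on the defense, so only costs need to be compared.

\begin{proof}[of Theorem~\ref{thm:profit}]
By \eqref{eq:best}, the left side of the theorem is at most
$B(G^\star-C_T)/T$. In view of \eqref{eq:regret}, it suffices to check that
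$m\le\gamma\bigl(L/2+\overline{w^{-1}}\bigr)$. We have
$\overline{w^{-1}}\ge m/|E|$, and $L/2+1/|E|\ge2/3$ because this expression is
smallest at $|E|=2$. Thus
$\gamma\bigl(L/2+\overline{w^{-1}}\bigr)\ge\frac23\gamma\min\{1,m\}\ge m$.\qed
\end{proof}

\paragraph{ROA.}
The gap \eqref{eq:regret} grows like $\sqrt T$, while $G^\star$ grows linearly.

\begin{proof}[of Theorem~\ref{thm:roa}]
Since $L\ge\log2>2/3$, we have $m\le2\gamma/3\le\gamma L$. Since $W\ge1/m$, we
have $\gamma W\ge3/2$, so \eqref{eq:time} gives $T\ge9L/2$, that is,
$3L/2\le\sqrt{TL/2}$. Applying \eqref{eq:regret}, then \eqref{eq:time}, then
\eqref{eq:perimeter},
\[
G^\star-C_T\le\gamma\left(\sqrt{TL/2}+3L/2\right)\le\gamma\sqrt{2TL}
\le\frac{\alpha}{1+\alpha}\cdot\frac TW\le\frac{\alpha}{1+\alpha}\,G^\star .
\]
Hence $0<G^\star\le(1+\alpha)C_T$, and \eqref{eq:best} gives the inequality
between costs. The total payoff cancels from the ratio of the two ROAs, which
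leaves $\sum_t\cost(a_t,d^\star)\big/\sum_t\cost(a_t,d_t)\le1+\alpha$.\qed
\end{proof}

\section{Lower Bounds}\label{apx:lower}

Let the system consist of two parallel edges $e_1,e_2$ leaving $s$, each of
surface $1$, and let $B=1$ and $L=\log2$. Let $d^\star$ put the whole budget
on $e_1$.

\begin{lem}\label{lem:lower}
There are attack sequences with $T\to\infty$ on which the allocations
\eqref{eq:alg} satisfy
\[
\sum_{t=1}^T\profit(a_t,d_t)-\sum_{t=1}^T\profit(a_t,d^\star)
\ge\left(\tfrac32-o(1)\right)\sqrt{TL/2}.
\]
\end{lem}

\begin{proof}
Following~\cite{GPS}, attack $e_1,e_2$ alternately for $2K$ rounds, and then
attack $e_1$ for $J=\lceil K^{3/4}\rceil$ rounds. Thus $T=2K+J\sim2K$ as
$K\to\infty$, and $d^\star$ charges $K+J$ in total.

Put $\eta_t=\eta(2,t)\sim\sqrt{2L/t}$ and $\sigma(x)=1/(1+\exp x)$. In a round
$t\ge3$, an edge that trails the other by $j$ attacks receives budget
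$\sigma(j\eta_t)$. So the reactive defender charges nothing in rounds $1$ and
$2$. For $2\le i\le K$ it charges $1/2$ in round $2i-1$ and
$\sigma(\eta_{2i})$ in round $2i$. For $0\le j<J$ it charges
$1-\sigma(j\eta_{2K+1+j})$ in round $2K+1+j$. The difference in total profit
is therefore
\[
1+\sum_{i=2}^K\left(\tfrac12-\sigma(\eta_{2i})\right)
+\sum_{j=0}^{J-1}\sigma(j\eta_{2K+1+j}).
\]
Since $\frac12-\sigma(x)\sim x/4$ as $x\to0$, the first sum is asymptotic to
$\frac14\sum_{i\le K}\sqrt{L/i}\sim\frac12\sqrt{KL}$. Since $\sigma$ and
$\eta_t$ are decreasing, the second sum is at least
\[
\int_0^J\sigma(x\eta_{2K})\,dx
=\frac{L-\log\bigl(1+\exp(-J\eta_{2K})\bigr)}{\eta_{2K}}\sim\sqrt{KL},
\]
because $J\eta_{2K}\to\infty$. Finally, $\sqrt{KL}\sim\sqrt{TL/2}$.\qed
\end{proof}

On this system, Theorem~1 of~\cite{BRS} would bound the same difference by
$\sqrt{TL/2}+L+1$. By Lemma~\ref{lem:lower}, that bound fails for large $K$, and
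so does every fixed multiple of it by a factor below $3/2$.

\end{document}
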